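# A short proof of corrected error bounds for extended vertical linear complementarity problems with jointly Dashnic–Zusmanovich and Dashnic–Zusmanovich-B blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Sun (J. Inequal. Appl. 2022:117) stated two global error bounds for the extended vertical linear complementarity problem, for Dashnic–Zusmanovich (DZ) blocks and for DZ-B blocks. Both are false as printed, already for two blocks of order 2. We prove corrected bounds under the same assumptions: the blocks, or their $B^+$-parts, have positive diagonals and satisfy the DZ inequalities, including those mixing two blocks, for one common index. Their sign assumption is not needed. Both proofs reduce to adding two scalar inequalities. In the DZ case, our constant is the best possible in terms of the row quantities that define it.

**MSC:** 15A60; 65G50; 90C33

**Keywords:** Dashnic–Zusmanovich matrices; Dashnic–Zusmanovich-B matrices; Error bound; Extended vertical linear complementarity problem

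## 1 Introduction

Given $M=(M_0,\dots,M_k)$ with $M_p\in\mathbb R^{n\times n}$ and $q=(q_0,\dots,q_k)$ with $q_p\in\mathbb R^n$, the extended vertical linear complementarity problem EVLCP$(M,q)$ asks for a solution $x^*$ of

$$r(x):=\min_{0\le p\le k}(M_px+q_p)=0,$$

where the minimum is taken componentwise. The standard linear complementarity problem (LCP) is the case $k=1$, $M_0=I$, $q_0=0$. A global error bound is an inequality $\|x-x^*\|\le K\|r(x)\|$ valid for all $x$.

Gowda and Sznajder [2] characterized unique solvability. Zhang, Chen and Xiu [3], building on the LCP bound of Chen and Xiang [4], obtained an error constant $\alpha_\infty(M)$ defined through row rearrangements. Wu and Wang [5] replaced the rearrangements by rowwise convex combinations. Computable estimates have since been sought for particular classes of blocks, among them B-type matrices [6] and CKV-type matrices [7]; we make no comparison with those two papers. Zhao and Sun [1, Theorems 6 and 7] treated DZ and DZ-B blocks.

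**The two theorems of [1] cannot be proved as printed, because they are false.** In Example 1 below, their constant stays below 4 while the true error constant tends to infinity. Their denominator only compares rows from the same block, whereas the residual can select its rows from different blocks. We prove that, under the hypotheses of [1], both formulas become true when the minimum in the denominator includes these mixed terms. In fact we prove sharper bounds.

The argument in [1] shows that the class is closed under row mixing and rearrangement, quotes a bound for the inverse of a DZ matrix, and expands that bound for a mixed matrix. The DZ-B case repeats the expansion and quotes a further estimate for a rank-one perturbation. None of these steps is needed here. We prove a one-sided inequality for a vector by looking at two of its components. Applied to $|x-x^*|$ it gives the DZ bound, and applied to $\pm(x-x^*)$ it gives the DZ-B bound. The only result we quote is the existence theorem of [2], and only so that $x^*$ is defined.

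Several ingredients are known. Looking at a largest component is the argument behind Varah's bound [8], and using two components is classical in the theory of Brauer's ovals. For a single matrix, our DZ constant is the known inverse bound [1, Theorem 5], a special case of Morača's bound for $S$-SDD matrices [9]; see also Kolotilina [10]. Lemma 1 is a form of the linearization in [3–5]. The use of the $B^+$-splitting for error bounds, with the factor $n-1$, is due to García-Esnaola and Peña [11]. Our contributions are the counterexamples, the corrected constant with its optimality, and the one-sided argument that handles all blocks and both classes at once.

Section 2 fixes notation. Sections 3 and 4 treat DZ and DZ-B blocks, respectively, and Section 5 concludes.

## 2 Preliminaries

Throughout, $n\ge2$, $k\ge1$, $N=\{1,\dots,n\}$, $e=(1,\dots,1)^T$, and $\|\cdot\|$ is the infinity norm. The block indices $p,s,l$ run over $\{0,\dots,k\}$. Inequalities, minima, maxima and absolute values of vectors are componentwise. A *Z-matrix* is a real square matrix with nonpositive off-diagonal entries.

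**Theorem 1** ([2]). *EVLCP$(M,q)$ has a unique solution for every $q$ if and only if $M$ has the row W-property, that is,*

$$\min_pM_py\le0\le\max_pM_py\quad\Longrightarrow\quad y=0.$$

**Definition 1** ([3]). A *row rearrangement* $M'$ of $M$ is obtained by permuting, separately for each $j\in N$, the $j$th rows of the blocks among themselves. The constant $\alpha_\infty(M)$ is the maximum of $\|M_D^{-1}\|$ over all matrices

$$M_D=(I-D)M'_p+DM'_s,$$

where $M'$ is a row rearrangement, $p<s$, and $D$ is diagonal with entries in $[0,1]$.

Call a pair of vectors $(y,z)$ *admissible* if

$$\min_pM_py\le z\le\max_pM_py. \tag{1}$$

Note that $(-y,-z)$ is then admissible too.

**Lemma 1.** *Suppose that $\|y\|\le K\|z\|$ for every admissible pair. Then $M$ has the row W-property, $\alpha_\infty(M)\le K$, and $\|x-x^*\|\le K\|r(x)\|$ for all $q$ and $x$.*

*Proof.* Taking $z=0$ gives the row W-property. Each row of $M_D$ is a convex combination of the corresponding rows of the blocks, so $(y,M_Dy)$ is admissible for every $y$. Hence $M_D$ is invertible and $\|M_D^{-1}\|\le K$. Finally,

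$$r(x)=\min_p\bigl[M_p(x-x^*)+(M_px^*+q_p)\bigr].$$

The vectors $M_px^*+q_p$ are nonnegative, and in each coordinate one of them vanishes. So $(x-x^*,r(x))$ is admissible. ∎

## 3 An error bound for jointly Dashnic–Zusmanovich blocks

Fix an index $i\in N$. For $\tau\ne i$, put

$$a_p=(M_p)_{ii},\qquad b_p=\sum_{j\ne i}|(M_p)_{ij}|,$$

$$c_{s\tau}=|(M_s)_{\tau i}|,\qquad d_{s\tau}=(M_s)_{\tau\tau}-\sum_{j\ne i,\tau}|(M_s)_{\tau j}|.$$

We call these numbers the *row data* of $M$.

**Definition 2.** $M$ is *jointly DZ* with pivot $i$ if its blocks have positive diagonal entries and

$$\beta^{ps}_\tau:=a_pd_{s\tau}-b_pc_{s\tau}>0\qquad\text{for all }p,s\text{ and all }\tau\ne i. \tag{2}$$

In that case every $d_{s\tau}$ is positive, and we set

$$\kappa(M)=\max_{p,\,s,\,\tau\ne i}\frac{\max\{a_p+c_{s\tau},\ b_p+d_{s\tau}\}}{\beta^{ps}_\tau}. \tag{3}$$

For $p=s$, condition (2) says that $M_p$ is a DZ matrix with pivot $i$. For $p\ne s$, it gives the two mixed inequalities of [1, Proposition 1]. Thus the hypothesis of [1, Theorem 6] is that $M$ is jointly DZ and that certain corresponding off-diagonal entries of the blocks have nonnegative products. The conclusion asserted there is

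$$\alpha_\infty(M)\le\frac{2\Gamma(M)}{\min_{p,\,\tau\ne i}\beta^{pp}_\tau},\qquad\text{where}\quad\Gamma(M)=\max_{p,\,\tau\ne i}\max\{a_p+c_{p\tau},\ b_p+d_{p\tau}\}. \tag{4}$$

The following proposition is the only estimate we need.

**Proposition 1.** *Let $M$ be jointly DZ, with every block a Z-matrix. If $w\in\mathbb R^n$ and $\rho\ge0$ satisfy $\min_pM_pw\le\rho e$, then $w\le\kappa(M)\rho e$.*

*Proof.* Choose $\tau\ne i$ with $w_\tau=\max_{j\ne i}w_j$. Choose blocks $p,s$ with $(M_pw)_i\le\rho$ and $(M_sw)_\tau\le\rho$, and abbreviate $a_p,b_p,c_{s\tau},d_{s\tau}$ to $a,b,c,d$. The off-diagonal entries are nonpositive and $w_j\le w_\tau$ for $j\ne i$, so

$$aw_i-bw_\tau\le\rho,\qquad -cw_i+dw_\tau\le\rho.$$

Add these inequalities with the nonnegative weights $(d,b)$, and then with the weights $(c,a)$:

$$(ad-bc)\,w_i\le(b+d)\rho,\qquad (ad-bc)\,w_\tau\le(a+c)\rho.$$

Since $ad-bc>0$, both $w_i$ and $w_\tau$ are at most $\kappa(M)\rho$. One of them is the largest component of $w$. ∎

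**Theorem 2.** *If $M$ is jointly DZ, then $M$ has the row W-property,*

$$\alpha_\infty(M)\le\kappa(M),$$

*and $\|x-x^*\|\le\kappa(M)\|r(x)\|$ for all $q$ and $x$.*

*Proof.* Let $\tilde M_p$ be $M_p$ with each off-diagonal entry replaced by minus its absolute value. These Z-matrices have the same row data as $M$.

Let $(y,z)$ be admissible and let $j\in N$. Choose $\sigma=\pm1$ with $\sigma y_j=|y_j|$. By (1), some $p$ satisfies $\sigma(M_py)_j\le\sigma z_j$. Hence

$$(\tilde M_p|y|)_j\le\sigma(M_py)_j\le\|z\|.$$

Thus $\min_p\tilde M_p|y|\le\|z\|e$, and Proposition 1 gives $\|y\|\le\kappa(M)\|z\|$. Apply Lemma 1. ∎

This completes the proof of the corrected DZ theorem. The rest of the section compares it with (4).

**Corollary 1.** *If $M$ is jointly DZ, then*

$$\alpha_\infty(M)\le\kappa(M)\le\frac{2\Gamma(M)}{\min_{p,\,s,\,\tau\ne i}\beta^{ps}_\tau}. \tag{5}$$

*In particular, (4) holds whenever this minimum is attained with $p=s$.*

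*Proof.* The row data are nonnegative, so each of them is at most $\Gamma(M)$. Every numerator in (3) is therefore at most $2\Gamma(M)$. ∎

**Proposition 2.** *For every jointly DZ block matrix $M$ there is a jointly DZ block matrix $\hat M$, consisting of Z-matrices, with the same row data and with $\alpha_\infty(\hat M)=\kappa(M)$.*

*Proof.* Let $(p,s,\tau)$ attain the maximum in (3). Define each $\hat M_l$ by

$$(\hat M_l)_{ii}=a_l,\quad(\hat M_l)_{i\tau}=-b_l,\quad(\hat M_l)_{jj}=d_{lj},\quad(\hat M_l)_{ji}=-c_{lj}\quad(j\ne i),$$

with all other entries zero. The row data are unchanged, so Theorem 2 gives $\alpha_\infty(\hat M)\le\kappa(M)$.

Let $G$ take row $i$ from $\hat M_p$ and its other rows from $\hat M_s$. It is a block of a row rearrangement of $\hat M$, so $\|G^{-1}\|\le\alpha_\infty(\hat M)$. Rows $i$ and $\tau$ of the system $Gy=e$ give

$$y_i=\frac{b_p+d_{s\tau}}{\beta^{ps}_\tau},\qquad y_\tau=\frac{a_p+c_{s\tau}}{\beta^{ps}_\tau}.$$

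Hence $\|G^{-1}\|\ge\|y\|\ge\kappa(M)$. ∎

The matrices $\hat M_l$ satisfy the sign assumption of [1], and the right side of (4) depends only on the row data. So (4) holds for all block matrices with given row data exactly when its right side is at least $\kappa(M)$. In all those cases it follows from Theorem 2.

**Example 1** (failure of (4)). For $0<t<1$, let

$$M_0=\begin{bmatrix}1&-t\\0&1\end{bmatrix},\qquad M_1=\begin{bmatrix}1&0\\-t&1\end{bmatrix}.$$

All hypotheses of [1, Theorem 6] hold, for either pivot. With $i=1$,

$$\beta^{00}_2=\beta^{11}_2=\beta^{10}_2=1,\qquad\beta^{01}_2=1-t^2,\qquad\Gamma(M)=1+t.$$

The right side of (4) is $2(1+t)<4$. However, $D=\operatorname{diag}(0,1)$ gives

$$M_D=\begin{bmatrix}1&-t\\-t&1\end{bmatrix},\qquad\|M_D^{-1}\|=\frac1{1-t}=\kappa(M).$$

For $t=0.9$, inequality (4) reads $10\le3.8$. Letting $t\to1$ shows that no constant in place of 2 repairs it. The resulting error bound fails as well: for $q=0$ we have $x^*=0$ and $r(e)=(1-t)e$.

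**Example 2** (failure for the standard LCP). Let

$$M_0=I,\qquad M_1=\begin{bmatrix}4&0\\-4&1/4\end{bmatrix},\qquad q=0.$$

The hypotheses again hold for either pivot, and the right side of (4) is 16. Yet $x^*=0$, and $x=(1,20)^T$ has $r(x)=e$.

**Remark 1.** Two steps in the proof of [1, Theorem 6] are invalid. First, a combination of two values of $\beta$ is bounded below by their minimum, although its weights $(1-D_{\tau\tau})(1-D_{ii})$ and $D_{\tau\tau}D_{ii}$ can both vanish. Second, the value of $\beta$ for a rearranged block is identified with that of an original block, although rows $i$ and $\tau$ may come from different blocks.

**Remark 2.** Other readings of [1, Theorem 6] do not save it.

- The extrema in (4) could be taken over $i$ as well as $\tau$. This does not change the values in Examples 1 and 2. In general it can only enlarge the right side of (4), as long as the denominator stays positive.
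- The pivot could be allowed to depend on the pair of blocks, but then even the row W-property can fail. Take $n=3$ and $k=2$, and let $M_p$ be $I$ with both off-diagonal entries of row $p+1$ replaced by $-1/2$. Each pair of blocks is jointly DZ, with the row unchanged in both as pivot. Yet $\min_pM_pe=0$.

**Example 3.** In [1, Example 1], take $i=1$. The pairs $(a_p,b_p)$ are $(2,0.4)$, $(2,0.9)$ and $(2,1)$. The pairs $(c_{s\tau},d_{s\tau})$ are:

| | $\tau=2$ | $\tau=3$ | $\tau=4$ |
|---|---|---|---|
| $s=0$ | $(0.3,\,0.8)$ | $(0.5,\,0.9)$ | $(0.3,\,0.9)$ |
| $s=1$ | $(0.5,\,1.5)$ | $(1,\,2)$ | $(0.2,\,1.5)$ |
| $s=2$ | $(1.7,\,1.76)$ | $(0.12,\,2.4)$ | $(0.2,\,2.6)$ |

Theorem 2 gives $\alpha_\infty(M)\le3.7/1.82<2.04$, against the reported value $10.2509$. In [1, Example 2], the pair $(0.3,0.9)$ becomes $(1,0.9)$, and we obtain $3.75$, against $16.3429$. These two numerical claims of [1] are therefore true.

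## 4 An error bound for jointly Dashnic–Zusmanovich-B blocks

Write

$$M_p=B_p^++h_pe^T,\qquad(h_p)_j=\max\Bigl\{0,\ \max_{m\ne j}(M_p)_{jm}\Bigr\}.$$

Then $h_p\ge0$ and $B_p^+$ is a Z-matrix.

**Definition 3.** $M$ is *jointly DZ-B* if $B^+=(B_0^+,\dots,B_k^+)$ is jointly DZ.

This is the hypothesis of [1, Theorem 7], whose sign assumption is automatic for Z-matrices. That theorem asserts that $\alpha_\infty(M)$ is at most $n-1$ times the right side of (4), computed for $B^+$. In Examples 1 and 2 we have $n-1=1$ and $B^+=M$, so they refute this assertion too.

**Theorem 3.** *If $M$ is jointly DZ-B, then $M$ has the row W-property,*

$$\alpha_\infty(M)\le(n-1)\,\kappa(B^+),$$

*and $\|x-x^*\|\le(n-1)\kappa(B^+)\|r(x)\|$ for all $q$ and $x$.*

*Proof.* Let $(y,z)$ be admissible for $M$. After changing both signs if necessary, we may assume $e^Ty\ge0$. Then $B_p^+y\le M_py$ for every $p$, so $\min_pB_p^+y\le\|z\|e$. Proposition 1 gives $y\le\kappa(B^+)\|z\|e$. Using $e^Ty\ge0$ again,

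$$-y_j\le\sum_{m\ne j}y_m\le(n-1)\kappa(B^+)\|z\|\qquad(j\in N).$$

Hence $\|y\|\le(n-1)\kappa(B^+)\|z\|$. Apply Lemma 1. ∎

By the second inequality in (5), applied to $B^+$, the formula of [1, Theorem 7] also becomes valid once the minimum in its denominator includes the mixed terms.

**Example 4** (the factor $n-1$ cannot be reduced). Let every block equal $I+te_1e^T$, where $t>0$ and $e_1$ is the first coordinate vector. Then $B_p^+=I$ and $\kappa(B^+)=1$, while

$$\alpha_\infty(M)=\Bigl\|I-\frac t{1+t}e_1e^T\Bigr\|=\frac{1+(n-1)t}{1+t}\longrightarrow n-1\qquad(t\to\infty).$$

## 5 Conclusions

Theorems 6 and 7 of [1] are false as printed. For jointly DZ and jointly DZ-B blocks, they can be replaced by the bounds $\kappa(M)$ and $(n-1)\kappa(B^+)$, respectively. The first is optimal given the row data, and the factor $n-1$ in the second cannot be lowered in general. Both follow from the two-component inequality of Proposition 1, without closure properties of the matrix classes or estimates for matrix inverses.
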